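# On the non-existence of the infinite width limit of gradient descent at large learning rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained by gradient descent has an infinite width limit when the learning rate is below $2/\lambda_0$, where $\lambda_0$ is the largest eigenvalue of its tangent kernel. Above this threshold training can still succeed, after a spike in the loss known as a catapult. We prove that the trained network then has *no infinite width limit*. The distribution of its weights is determined by a single phase, which can be read off the principal flow, and it oscillates periodically in the logarithm of the width. Just above the threshold this holds for every smooth nonlinear activation with bounded derivatives, every nondegenerate dataset and all labels. For bounded analytic activations such as tanh it holds throughout the catapult regime. The result extends to any depth when the last hidden layer is widened last. Its cause is that a gradient descent step, unlike a real flow, can fold parameter space.

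## 1 Introduction

We ask what a very wide network converges to when it is trained with a large learning rate. For small learning rates the answer is given by the neural tangent kernel (NTK) (Jacot et al., 2018; Lee et al., 2019). For larger ones, Lewkowycz et al. (2020) found that the loss first grows, the curvature then drops, and training converges to a flatter minimum. They proposed to study this *catapult* by letting the training time grow with the width.

Rosca et al. (2023) introduced the principal flow (PF), a complex valued flow which captures the instabilities of gradient descent. They suggested using it in NTK theory, and raised the possibility that discretization drift explains the gap between finite and infinite networks at large learning rates. We show that this gap cannot be closed by any single infinite network, because the trained networks do not converge as they become wider.

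The paper is organized as follows:

- In Section 2 we set up the problem and use the PF as a clock for the instability.
- In Section 3 we show that at every learning rate above the threshold, a wide network passes through its first spike along one deterministic curve, **the catapult profile**. The trained network depends only on the phase at which the iterates sample this curve.
- In Section 4 we prove the main result: **the phase is not forgotten, and the trained network has no limit** (Theorems 4.1 and 4.3).
- In Section 5 we show that even the final sharpness has no limit, both in the model of Lewkowycz et al. and in generic tanh networks with $\pm1$ readout weights.

**Notation**: $E$ is the loss, $h$ the learning rate and $n$ the width. We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|$ for the $\ell^1$ norm of a sequence of vectors, and $W_2$ for the Wasserstein distance. Constants $C$ may change between lines. All proofs are in Appendix A.

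## 2 Continuous time models of wide networks

Fix inputs $x_1,\dots,x_m\in\mathbb R^d$ and labels $y\in\mathbb R^m$. A neuron is a vector $\theta=(a,w)\in\mathbb R^D$, with $D=1+d$. Its outputs are $\phi_i(\theta)=a\,\sigma(w^Tx_i)$, with Jacobian $J=D\phi$. The network outputs and the loss are

$$f=\frac1{\sqrt n}\sum_{j=1}^n\phi(\theta^j),\qquad E=\frac12|f-y|^2 .$$

Neurons are initialized independently from a law $P$, under which $a\sim N(0,1)$ and $w$ is an independent, centered, nondegenerate Gaussian. In terms of the rescaled residual $r_t=(f_t-y)/\sqrt n$, gradient descent is

$$\theta^j_{t+1}=S_{r_t}(\theta^j_t),\qquad S_r(\theta)=\theta-hJ(\theta)^Tr. \tag{1}$$

The kernel of a law $\nu$ on neurons is $K(\nu)=\int JJ^T\,d\nu$. The NTK is $K=K(P)$, with eigenvalues $\lambda_0\ge\dots\ge\lambda_{m-1}$ and unit leading eigenvector $u$. We set $g(w)=\sum_iu_i\sigma(w^Tx_i)$.

**Assumption 2.1.** The activation is $C^3$ and not affine, and $\sigma',\sigma'',\sigma'''$ are bounded. The inputs are nonzero and pairwise non-parallel. The eigenvalue $\lambda_0$ is simple.

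This allows tanh, erf, sigmoid, softplus, GELU and SiLU. It implies that $K$ is positive definite and that $g$ is not affine (Section A.1). Apart from smoothness, Section 3 uses only that $K$ is positive definite, $\lambda_0$ is simple and $g$ is not constant. Its proofs also allow $a$ to be a random sign. We use this extra generality in Section 5.

### 2.1 Limitations of existing limits

For a fixed number of steps $r_t$ is of order $n^{-1/2}$, so individual neurons do not move in the limit. If $h<2/\lambda_0$ this remains true for all time, and the law of a trained neuron tends to $P$.

From now on $h>2/\lambda_0$. The residual then grows, and after order $\log n$ steps the neurons move by order one. Limits taken at a fixed number of steps, such as those of Yang and Hu (2021), do not reach this time.

### 2.2 The principal flow as a clock

The linearized network has a quadratic loss, for which the PF is exact. Along the leading eigendirection it reads $\dot z=h^{-1}\log(1-h\lambda_0)\,z$. Its values at the gradient descent times are

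$$z_t=\mu^t\frac{Z_n}{\sqrt n},\qquad \mu=1-h\lambda_0<-1,\qquad Z_n=u^T(f_0-y).$$

Up to a constant factor, $Z_n$ is the initial stability coefficient of Rosca et al. for the linearized network. It converges in law to $Z\sim N(-u^Ty,\mathbb E g^2)$. We call $z_t$ the *amplitude*. It becomes of order one at time

$$\tau_n=\frac{\log n}{2\log|\mu|}.$$

Suppose the instability were described by a real autonomous flow. Each half of its unstable curve would be a single trajectory. Decreasing $|z_0|$ would then delay training without changing its endpoint, and the width would drop out. Gradient descent, however, visits the curve only on the grid $\mu^{\mathbb Z}z_0$, and this grid moves with $n$.

## 3 The catapult profile

**Definition 3.1.** The **catapult profile** is the function $R:\mathbb R\to\mathbb R^m$ such that $R(z)=zu+O(z^2)$ near $0$ and

$$R(z)=\mathbb E_{\theta\sim P}\,\phi(\Phi_z(\theta)),\qquad \Phi_z=S_{R(z/\mu)}\circ S_{R(z/\mu^2)}\circ\cdots .$$

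**Theorem 3.1.** *For every $h>2/\lambda_0$ the profile exists, is unique, and is locally Lipschitz. For every fixed $t_0$,*

$$\max_{0\le t\le\tau_n+t_0}|r_t-R(z_t)|\to0\quad\text{in probability.}$$

**Definition 3.2.** When $\sum_{t\in\mathbb Z}|R(\mu^tz)|<\infty$, let

$$\Psi_z=\cdots\circ S_{R(\mu z)}\circ S_{R(z)},\qquad \nu_z=(\Psi_z\circ\Phi_z)_\#P .$$

An amplitude $z\neq0$ **lands** if this sum is finite and the spectrum of $K(\nu_z)$ lies in $(0,2/h)$. The **catapult regime** is the set of $h>2/\lambda_0$ for which almost every amplitude lands.

Thus landing means convergence to a linearly stable global minimum. We write $\Lambda(z)$ for the largest eigenvalue of $K(\nu_z)$. With $\iota(a,w)=(-a,w)$ we have

$$\nu_{\mu z}=\nu_z,\qquad \nu_{-z}=\iota_\#\nu_z. \tag{2}$$

The *phase* of $z$ is its class modulo multiplication by $\mu$.

**Theorem 3.2.** *Let $h$ be in the catapult regime. With probability tending to one, gradient descent converges to a point of zero loss whose kernel has spectrum in $(0,2/h)$. The empirical law $\hat\nu_n$ of the trained neurons, and the largest Hessian eigenvalue $\hat\Lambda_n$ at that point, satisfy*

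$$W_2\big(\hat\nu_n,\nu_{Z_n/\sqrt n}\big)\to0,\qquad \hat\Lambda_n-\Lambda(Z_n/\sqrt n)\to0\quad\text{in probability.}$$

*Consequently, the subsequential limits in law of $\hat\nu_n$ are exactly the random measures $\nu_{|\mu|^{-\tau}Z}$ with $0\le\tau<2$.*

**Remark 3.1.** The laws $\nu_z$ do not depend on the labels. At leading order, the labels influence the distribution of trained neurons only through the number $u^Ty$.

The next result shows that the catapult regime is never empty. Its mechanism is the curvature reduction described by Lewkowycz et al. (2020) and Damian et al. (2023).

**Proposition 3.3.** *There is $\delta>0$ such that, if $\epsilon=h\lambda_0-2\in(0,\delta)$, every $z\ne0$ lands and $h\Lambda(z)=2-\epsilon+O(\epsilon^2)$.*

## 4 The trained network has no limit

Theorem 3.2 would give an infinite width limit if $\nu_z$ did not depend on $z$. Proposition 3.3 is consistent with this, since its first order term does not depend on $z$. Our main result rules it out. We write $\theta^j_\infty$ for a trained neuron, set to $0$ on the event that training does not converge.

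**Theorem 4.1.** *Under Assumption 2.1, suppose that either*

*(a) $\sigma$ is bounded and real analytic, and $h$ is any learning rate in the catapult regime; or*

*(b) $0<h\lambda_0-2<\delta$, for a sufficiently small $\delta$ independent of the width and the labels.*

*Then there is a bounded Lipschitz function $\varphi$ such that, for every label vector $y$,*

$$\mathbb E\,\varphi(\theta^1_\infty)=\Pi\!\left(\frac{\log n}{2\log(h\lambda_0-1)}\right)+o(1),$$

*where $\Pi$ is continuous, $1$-periodic and **not constant**. Moreover,*

$$\liminf_{n\to\infty}\ \operatorname{Cov}\big(\varphi(\theta^1_\infty),\varphi(\theta^2_\infty)\big)>0 .$$

The law of a single trained neuron therefore does not converge. Neurons also fail to become independent, so the trained network has no deterministic limit along any sequence of widths. The key step is the following.

**Theorem 4.2.** *In case (a), let $I$ be any nontrivial interval of landing amplitudes. In case (b), let $I=(0,\infty)$. There is no finite measure $\nu$ with $\nu_z\le\nu$ for all $z\in I$.*

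**Why the phase is remembered.** The Jacobian of the step $S_r$ is $\mathrm I-h\sum_ir_i\nabla^2\phi_i$. It is singular when the Hessian seen by the neuron has eigenvalue $1/h$. This is the threshold at which the PF leaves real space. Neurons with large readout weight cross it, and for them the step folds parameter space.

The image of a fold is a set on which the density of $\nu_z$ is infinite. Later steps move this set but cannot remove the singularity. A continuation argument shows that these singular sets sweep out an open region as $z$ varies. A finite measure cannot have infinite density on an open region.

**Remark 4.1.** Averaging over initializations multiplies the $j$th harmonic of the oscillation by $\mathbb E|Z|^{i\omega}$, where $\omega=2\pi j/\log|\mu|$. This factor never vanishes (Lemma A.4). Its modulus is $\cosh(\pi\omega/2)^{-1/2}$ when $u^Ty=0$, and tends to one as $|u^Ty|\to\infty$.

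### 4.1 Deep networks

Consider a fully connected network without biases in the NTK parametrization. It has at least two hidden layers, of widths $N,\dots,N,n$. All weights are standard Gaussian at initialization, and all are trained. Let $a^j$ be the readout weight of neuron $j$ in the last hidden layer, and let $\xi^j\in\mathbb R^m$ be its preactivations on the training set.

As $N\to\infty$, each $\xi^j$ has a limiting initial covariance $\Sigma$ and a limiting tangent kernel $\Gamma$. The *associated shallow network* has the rows of $\Gamma^{1/2}$ as inputs, and $w\sim N(0,\Gamma^{-1/2}\Sigma\Gamma^{-1/2})$. Its kernel $K$ is the NTK of the deep network.

**Theorem 4.3.** *Let Assumption 2.1 hold for the deep network, and let (a) or (b) hold for the associated shallow network. There is a function $N_0(n)$ such that, whenever $N\ge N_0(n)$, training reaches zero loss with probability tending to one and the conclusions of Theorem 4.1 hold for the trained pairs $(a^j,\xi^j)$.*

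Hence, at every depth, the joint limit $\min(N,n)\to\infty$ does not exist. Neither does the iterated limit in which the last hidden layer is widened last, which is the order used by Jacot et al. (2018).

## 5 The sharpness of the trained network

Theorem 4.1 does not identify which statistic of the weights oscillates. In two standard settings we show that the sharpness does.

**Theorem 5.1.** *In each of the following cases, for every label vector, $\hat\Lambda_n$ does not converge in law as $n\to\infty$.*

*(i) The linear model of Lewkowycz et al., with $\sigma(t)=t$, $m=d=1$ and $x_1=1$, for all but countably many $h$ with $2<h\lambda_0<4$.*

*(ii) The network with $\sigma=\tanh$, $w\sim N(0,\mathrm I_d)$, $a$ uniform on $\{\pm1\}$ and $m\le d$, for Lebesgue almost every choice of inputs and all but countably many $h\in(2/\lambda_0,\bar h)$. Here $(2/\lambda_0,\bar h)$ is the largest interval starting at the threshold on which every amplitude lands.*

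The interval in (i) is the whole catapult range of that model. The initialization in (ii) is that of Du et al. (2019), with both layers trained.

## 6 Future work

**Size of the oscillation.** Our proofs give no lower bound on the variation of $\Pi$. By analogy with the splitting of separatrices under discretization (Fiedler and Scheurle, 1996), we expect it to be smaller than every power of $h\lambda_0-2$ near the threshold. We have not proved this.

**Other architectures.** Deep networks with all widths equal, and ReLU networks, are not covered. For nonlinear networks the upper end of the catapult regime also remains to be determined.

## 7 Related work

**Catapults.** Lewkowycz et al. (2020) derived the recursion (9) below and identified the $\log n$ time scale. Zhu et al. (2022) proved catapult behavior for quadratic approximations of networks. Meltzer et al. (2023) gave sufficient conditions for quadratic models and two-layer homogeneous networks. Kalra and Barkeshli (2023) mapped the early training regimes empirically, and Gess and Heydecker (2026) analyzed spikes in stochastic gradient descent. To our knowledge, none of this work decides whether the trained network has a limit.

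**Models of instability.** Damian et al. (2023), Cohen et al. (2025) and Regis and Chewi (2026) describe how oscillations reduce sharpness. MacDonald and Vidal (2026) prove normal forms and convergence results near flat minima. Our proof of Proposition 3.3 uses the same mechanism, together with the midpoints of consecutive iterates used by Regis and Chewi.

**Escape from an unstable equilibrium.** Equation (1) is a mean field particle system in the sense of Mei et al. (2018), started at distance $n^{-1/2}$ from an unstable equilibrium. The construction of the profile follows Poincaré (1890). Limits with a random amplitude, as in Theorem 3.1, are known for population processes (Barbour et al., 2016; Chigansky et al., 2018).

**Log-periodicity.** Periodic corrections arise in branching processes, where Karlin and McGregor (1968) related them to embeddability in continuous time. They also arise in hierarchical models (Derrida et al., 1984). The usual difficulty is to prove that the periodic function is not constant. The folding argument of Theorem 4.2 does this here without a genericity assumption.

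## 8 Conclusion

In the catapult regime, the outcome of training a wide network is fixed by the phase at which gradient descent samples the principal flow. This phase rotates with the logarithm of the width, and the trained weights retain it. The infinite width limit is therefore replaced by a closed curve of random limits.

## References

- A. D. Barbour, P. Chigansky, F. C. Klebaner. On the emergence of random initial conditions in fluid limits. *J. Appl. Probab.*, 2016.
- P. Chigansky, P. Jagers, F. C. Klebaner. What can be observed in real time PCR and when does it show? *J. Math. Biol.*, 2018.
- J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. *ICLR*, 2025.
- A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*, 2023.
- B. Derrida, C. Itzykson, J. M. Luck. Oscillatory critical amplitudes in hierarchical models. *Commun. Math. Phys.*, 1984.
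- S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. *ICLR*, 2019.
- B. Fiedler, J. Scheurle. Discretization of homoclinic orbits, rapid forcing and "invisible" chaos. *Mem. Amer. Math. Soc.*, 1996.
- B. Gess, D. Heydecker. Large spikes in stochastic gradient descent: a large-deviations view. arXiv:2603.10079, 2026.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
- D. S. Kalra, M. Barkeshli. Phase diagram of early training dynamics in deep neural networks. arXiv:2302.12250, 2023.
- S. Karlin, J. McGregor. Embeddability of discrete time simple branching processes into continuous time branching processes. *Trans. Amer. Math. Soc.*, 1968.
- J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218, 2020.
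- C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. *NeurIPS*, 2020.
- L. E. MacDonald, R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- A. Matthews et al. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. *PNAS*, 2018.
- D. Meltzer, M. Chen, J. Liu. Catapult dynamics and phase transitions in quadratic nets. arXiv:2301.07737, 2023.
- H. Poincaré. Sur une classe nouvelle de transcendantes uniformes. *J. Math. Pures Appl.*, 1890.
- E. Regis, S. Chewi. Rod flow: a continuous-time model for gradient descent at the edge of stability. arXiv:2602.01480, 2026.
- M. Rosca, Y. Wu, C. Qin, B. Dherin. On a continuous time model of gradient descent dynamics and instability in deep learning. *TMLR*, 2023.
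- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- G. Yang, E. J. Hu. Tensor programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.
- L. Zhu, C. Liu, A. Radhakrishnan, M. Belkin. Quadratic models for understanding catapult dynamics of neural networks. arXiv:2205.11787, 2022.

## A Proofs

### A.1 Preliminaries

Suppose $\sum_jc_j\sigma(w^Tx_j)$ is affine in $w$ and $c_i\ne0$. For each $j\ne i$, differentiate along a vector orthogonal to $x_j$ but not to $x_i$. Then differentiate twice along $x_i$. This gives $\sigma^{(m+1)}=0$ as a distribution, so $\sigma$ is a polynomial. As $\sigma'$ is bounded, $\sigma$ is affine, a contradiction. Hence $g$ is not affine, and $K\succeq(\mathbb E\,\sigma(w^Tx_i)\sigma(w^Tx_j))_{ij}\succ0$.

The bounds on $\sigma$ give

$$|D^k\phi(\theta)|\le C(1+|\theta|),\qquad k=1,2,3. \tag{3}$$

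**Lemma A.1.** *For a summable sequence $r=(r_t)_{t\in\mathbb Z}$, the product $\Theta[r]=\cdots\circ S_{r_1}\circ S_{r_0}\circ S_{r_{-1}}\circ\cdots$ converges in $C^1$ on compact sets. Its Jacobian is singular exactly when that of some step along the orbit is singular. If $\|r\|,\|r'\|\le M$, then at every $\theta$, with $C=C(M)$,*

$$|\Theta[r]|\le C(1+|\theta|),\qquad |\Theta[r]-\Theta[r']|+|D\Theta[r]-D\Theta[r']|\le e^{C(1+|\theta|)}\|r-r'\|.$$

**Proof:** A step multiplies $1+|\theta|$ by at most $1+C|r_t|$. The orbit therefore stays in a ball of radius $C(1+|\theta|)$, on which $S_{r_t}$ has Lipschitz constant at most $1+C(1+|\theta|)|r_t|$. Gronwall's inequality and (3) give the estimates for finitely supported sequences, and the general case follows by density. The two tails of the product have Jacobians tending to the identity, which gives the claim on singularity. ∎

### A.2 Construction of the profile

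A *history* is a summable sequence $p=(p_0,p_1,\dots)$ of residuals, the most recent first. For an initial law $Q$, put $\vartheta=S_{p_1}\circ S_{p_2}\circ\cdots(\theta)$ and

$$\mathcal K(p)=\int\!\!\int_0^1J(S_{sp_0}(\vartheta))\,J(\vartheta)^T\,ds\,dQ(\theta),\qquad T(p)=\big((\mathrm I-h\mathcal K(p))p_0,\ p_0,\ p_1,\dots\big).$$

By the fundamental theorem of calculus, $-h\mathcal K(p)p_0$ is the change of $\int\phi(\vartheta)\,dQ$ in one step. By Lemma A.1, $\mathcal K$ is Lipschitz on bounded sets, with constants controlled by exponential moments of $Q$.

We write $T$ for $Q=P$, and $T_n$ when $Q$ is the empirical law $P_n$ of the initial neurons. Gradient descent satisfies, exactly,

$$T_n^t(r_0,0,\dots)=(r_t,\dots,r_0,0,\dots).$$

For any sequence of such systems, possibly with varying activation, inputs and learning rate, we write $T_n\to T$ if three conditions hold: $h_n\to h$; $\mathcal K_n\to\mathcal K$ pointwise; and the constant in (3) and each exponential moment stay bounded. Draw the neurons of all widths from one i.i.d. sequence. The strong law, applied to a countable dense set of histories, then gives $T_n\to T$ almost surely.

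The linear part of $T$ at $0$ is $Ap=((\mathrm I-hK)p_0,p_0,p_1,\dots)$. It has the eigenvector $e=(u,\mu^{-1}u,\mu^{-2}u,\dots)$, with eigenvalue $\mu$. Fix $\rho<|\mu|$ larger than $1$ and than $|1-h\lambda_i|$ for all $i\ge1$. Writing out $A^k$ gives

$$\|A^kp-\mu^k(u^Tp_0)e\|\le C\rho^k\|p\|. \tag{4}$$

**Lemma A.2.** *If $\|p\|,\|p'\|\le M|\mu|^{-k}$, then $\|T^kp-T^kp'\|\le C(M)|\mu|^k\|p-p'\|$.*

**Proof:** By (4), the norm $\sup_{j\ge0}|\mu|^{-j}\|A^jp\|$ is equivalent to $\|p\|$. In this norm $T$ has Lipschitz constant at most $|\mu|(1+Cs)$ on the ball of radius $s\le1$. For small $M$, induction shows that the $j$th iterates have norm at most $2M|\mu|^{j-k}$, since $\prod_{j<k}(1+2CM|\mu|^{j-k})\le2$. The same product bounds the Lipschitz constant of $T^k$ by $2|\mu|^k$.

For general $M$, apply this to all but a bounded number of final steps. For those steps, use that $T$ is Lipschitz on bounded sets. ∎

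We have $T(\mu^{-k-1}ze)=\mu^{-k}ze+O(z^2\mu^{-2k})$. By Lemma A.2, consecutive terms of $T^k(\mu^{-k}ze)$ therefore differ by $O(z^2|\mu|^{-k})$ for bounded $z$. Their limit $\gamma(z)$ is locally Lipschitz and satisfies

$$T\gamma(z)=\gamma(\mu z),\qquad\gamma(z)=ze+O(z^2). \tag{5}$$

Lemma A.2 also shows that (5) determines $\gamma$.

The form of $T$ gives $\gamma(z)=(R(z),R(z/\mu),\dots)$ for a function $R$. Telescoping, and using $\mathbb E\phi=0$, shows that (5) is equivalent to Definition 3.1. Since $S_{-r}\circ\iota=\iota\circ S_r$ and $\phi\circ\iota=-\phi$, uniqueness gives $R(-z)=-R(z)$. This proves (2).

These estimates are uniform when $T_n\to T$, and each fixed approximant converges. Hence $\gamma_n\to\gamma$ locally uniformly, with signs chosen so that $u_n\to u$.

### A.3 Proof of Theorem 3.1

The empirical kernel is $K+O_P(n^{-1/2})$. Thus $u_n\to u$ and $(\mu_n/\mu)^t\to1$ in probability, uniformly for $t\le\tau_n+t_0$. Since $\sqrt n|r_0|$ is tight, we may restrict to the event that $|\mu_n|^t|r_0|\le M$ for all these $t$.

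Let $p=(r_0,0,\dots)$ and $\zeta=u_n^Tr_0$. For fixed $k$, (4) and (5) give

$$\|T_n^kp-\gamma_n(\mu_n^k\zeta)\|\le C\rho^k|r_0|+C_k|r_0|^2 .$$

Both histories have norm at most $C|\mu_n|^k|r_0|$. By Lemma A.2, for $k\le t\le\tau_n+t_0$,

$$\|T_n^tp-\gamma_n(\mu_n^t\zeta)\|\le C(\rho/|\mu_n|)^k+C_kn^{-1/2}.$$

For $t<k$ both histories tend to zero. Also $\mu_n^t\zeta-z_t\to0$ uniformly, and $\gamma_n\to\gamma$. Letting $n\to\infty$ and then $k\to\infty$ yields

$$\max_{t\le\tau_n+t_0}\|T_n^tp-\gamma(z_t)\|\to0\quad\text{in probability}. \tag{6}$$

The first entry of (6) is the theorem. ∎

### A.4 Proof of Theorem 3.2

**Lemma A.3.** *Suppose $z$ lands, $T_n\to T$ and $p_n\to\gamma(z)$. Then the two-sided residual sequence generated by $T_n$ from $p_n$ converges in $\ell^1(\mathbb Z)$ to $(R(\mu^tz))_t$. Its final kernel converges to $K(\nu_z)$.*

**Proof:** Let $|\mathrm I-hK(\nu_z)|=1-3\eta$ and $M=1+\sum_t|R(\mu^tz)|$. Along any orbit whose residuals have total norm at most $M$, (3) shows that the values of $h_n\mathcal K_n$ at times $k\le t$ differ by at most $C\sum_{j=k}^t|r_j|$.

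Choose $k$ so large that the limiting orbit satisfies

$$|\mathrm I-h\mathcal K|<1-2\eta,\qquad |r_k|<\min(\eta^2/C,\ \eta/2)$$

at time $k$. For large $n$ the $n$th orbit satisfies the same inequalities, and its history at time $k$ has norm at most $M-1/2$. Induction gives $|r_t|\le(1-\eta)^{t-k}|r_k|$ for $t\ge k$. Indeed, this bound keeps the total norm below $M$ and the change of $h_n\mathcal K_n$ below $\eta$.

The histories converge at each fixed time, and $k$ can be taken arbitrarily large. Both claims follow. ∎

In particular, landing is an open condition in $z$ and in the parameters. On the landing set, $(R(\mu^tz))_t\in\ell^1$ and $\nu_z$ depend continuously on $z$.

Now let $t_n=\lfloor\tau_n\rfloor$. Every subsequence has a further subsequence along which $\mu^{t_n}/\sqrt n\to c\ne0$. Along it, $z_{t_n}$ converges in law to $cZ$, which has a density. The landing set is open and has full measure. So, with probability as close to one as we wish, $z_{t_n}$ lies in a fixed compact set of landing amplitudes.

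Lemma A.3 holds uniformly on this set, by compactness. Together with (6), it shows that the residual sequence shifted by $t_n$ is within $o_P(1)$ in $\ell^1$ of $(R(\mu^tz_{t_n}))_t$. Hence training converges to zero loss, and the final kernel is $K(\nu_{z_{t_n}})+o_P(1)$. At zero loss the nonzero Hessian eigenvalues are those of the kernel. This proves the claim on $\hat\Lambda_n$, since $\nu_{z_{t_n}}=\nu_{Z_n/\sqrt n}$.

By Lemma A.1, $\hat\nu_n$ is within $o_P(1)$ in $W_2$ of $(\Psi_z\circ\Phi_z)_\#P_n$ at $z=z_{t_n}$. This measure converges to $\nu_z$ by the strong law, uniformly on the compact set by equicontinuity.

Finally, $Z_n/\sqrt n=|\mu|^{-\tau_n}Z_n$. Since $\tau_n\to\infty$ with increments tending to zero, every point modulo $2$ is a limit point of $\tau_n$. The continuous mapping theorem gives the last assertion. ∎

### A.5 Proof of Proposition 3.3

Let $\psi=u^T\phi=a\,g(w)$, $b=\nabla^2\psi\,\nabla\psi$ and $\beta=\mathbb E|b|^2$. The $a$-component of $b$ is $a|\nabla g|^2$, so $\beta>0$. Each entry of $Jb$ is odd in $a$, so

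$$\mathbb E[Jb]=0. \tag{7}$$

Write $r_t=R(\mu^tz)=q_tu+r_t^\perp$, with $r_t^\perp$ orthogonal to $u$. Put $\theta_t=\Phi_{\mu^tz}(\theta)$ and $\bar\theta_t=(\theta_t+\theta_{t+1})/2$, and let $\mathcal K_t$ be the value of $\mathcal K$ at time $t$. Define

$$s_t=\sum_{k\le t}|r_k|,\qquad V_t=\epsilon+\sum_{k<t}|r_k+r_{k+1}|,\qquad M=8(h^3\beta)^{-1/2}.$$

Note that $|r_t|\le V_t$. We first work at times when $s_t\le M$, which include all sufficiently negative times. Constants do not depend on $\epsilon$, $z$ or $t$. In pointwise estimates they may be polynomial in $|\theta|$.

**Step 1: the motion is of size $\epsilon$.** From (1),

$$\bar\theta_{k+1}-\bar\theta_k=-\tfrac h2J(\theta_k)^T(r_k+r_{k+1})-\tfrac h2\big(J(\theta_{k+1})-J(\theta_k)\big)^Tr_{k+1}. \tag{8}$$

Summing over $k<t$ gives $\theta_t-\theta=O(V_t)$. Hence $|\mathcal K_t-K|\le C_0V_t$.

For small $\epsilon$ there is a fixed $\varrho<1$ with $|1-h\lambda_i|\le\varrho$ for $i\ge1$. Put $C_1=4C_0/(1-\varrho)$. We claim that $|r_t^\perp|\le C_1V_t|q_t|$ as long as $V_t$ is below a small constant. This holds for very negative $t$, by (5). It propagates because

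$$|r^\perp_{t+1}|\le(\varrho C_1+2C_0)V_t|q_t|,\qquad |q_{t+1}|\ge(1-2C_0V_t)|q_t|.$$

Consequently $|r_t+r_{t+1}|\le CV_t|r_t|$. Thus $V_{t+1}\le V_t(1+C|r_t|)$, and so $V_{t+1}\le\epsilon e^{CM}$. For small $\epsilon$ this keeps $V_t$ below the required constant. We conclude that $V_{t+1}=O(\epsilon)$ whenever $s_t\le M$.

**Step 2: reduction to two variables.** Put $Y_t=\epsilon+2h\,\mathbb E[b(\theta)^T(\bar\theta_t-\theta)]$. A Taylor expansion gives

$$u^T\mathcal K_tu=\lambda_0+\mathbb E\big[b^T(\bar\theta_t-\theta)+b^T(\theta_t-\theta)\big]+O(\epsilon^2).$$

By (7), $\mathbb E[b^T(\theta_t-\bar\theta_t)]=O(\epsilon^2)$. Also $u^T\mathcal K_tr_t^\perp=O(\epsilon^2|q_t|)$. Therefore

$$h\,u^T\mathcal K_tu=2+Y_t+O(\epsilon^2),\qquad q_{t+1}=-(1+Y_t+O(\epsilon^2))\,q_t .$$

Next pair (8) with $b$ and take expectations. By (7), the first term contributes $O(\epsilon^2|q_t|)$. The second term of (8) equals $-\frac{h^2}2q_t^2b+O(\epsilon q_t^2)$. Thus

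$$Y_{t+1}=Y_t-h^3\beta q_t^2+O(\epsilon^2|q_t|).$$

**Step 3: a half turn.** Let $X_t=(h^3\beta)^{1/2}|q_t|$, $W_t=Y_t+iX_t$ and $\alpha_t=\sum_{k<t}X_k$. Step 2 says that $W_{t+1}=e^{iX_t}W_t+O(\epsilon^2X_t)$. Since $W_{-\infty}=\epsilon$,

$$W_t=\epsilon e^{i\alpha_t}+O(\epsilon^2).$$

We have $X_t\ge0$, and the increments of $\alpha_t$ are $O(\epsilon)$. Hence $\alpha_t\le\pi+O(\epsilon)$. It follows that $s_t\le M$ implies

$$s_{t+1}\le2(h^3\beta)^{-1/2}\alpha_{t+1}+O(\epsilon)\le M.$$

The estimates therefore hold for all $t$, and the residuals are summable.

Since $X_t\to0$, either $\alpha_\infty=O(\epsilon)$ or $\alpha_\infty=\pi+O(\epsilon)$. In the first case $Y_t\ge\epsilon/2$ for all $t$, so $|q_t|$ increases forever, which is impossible. Hence $Y_\infty=-\epsilon+O(\epsilon^2)$.

Finally, $K(\nu_z)=K+O(\epsilon)$ is positive definite. As $\lambda_0$ is simple,

$$h\Lambda(z)=h\,u^TK(\nu_z)u+O(\epsilon^2)=2-\epsilon+O(\epsilon^2).\qquad∎$$

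The proof also gives $\sup|R|=O(\epsilon)$ and $\sum_t|R(\mu^tz)|\le M$ for all $z$. For fixed $P$, the number $\delta$ depends only on the constant in (3) and on lower bounds for $\lambda_{m-1}$, $\beta$ and, if $m>1$, $\lambda_0-\lambda_1$.

### A.6 Proof of Theorem 4.2

Suppose that $\nu_z\le\nu$ for all $z\in I$, with $\nu$ finite. In case (a) we may shrink $I$ and use (2) to assume $I=[c_0,c_1]\subset(0,\infty)$. The domination extends to $I'=\bigcup_{k\in\mathbb Z}\mu^{2k}I$. In both cases $\sum_t|R(\mu^tz)|$ is bounded on $I'$.

**Step 1: the maps are proper and onto.** In case (a), any product of these steps changes $a$ by at most a constant $C_*$, and changes $w$ by at most $C(1+|a|)$. In case (b), we have $1+|S_r(\theta)|\ge(1-C|r|)(1+|\theta|)$ with $C|r|\le1/2$.

In either case, preimages of a bounded set under $\Psi_z$ or $\Phi_z$ are bounded uniformly in $z\in I'$. The same holds if all residuals are multiplied by $s\in[0,1]$. Thus $\Phi_z$ is properly homotopic to the identity. It has degree one, so it is onto.

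**Step 2: all critical values lie in one null set.** Let $v$ be a critical value of $\Psi_z$, with $z\in I'$. By Step 1 there is a point $\theta$ at which $F=\Psi_z\circ\Phi_z$ takes the value $v$ and has singular Jacobian.

Consider a box centered at $\theta$, with one side of length $Ns$ along a kernel direction and all other sides of length $cs$. Here $c$ is small and independent of $N$. For each $N$, the map $F$ sends this box into the ball $B(v,s)$ once $s$ is small. As $P$ has a positive continuous density,

$$s^{-D}\nu(B(v,s))\ge s^{-D}\nu_z(B(v,s))\to\infty\qquad(s\to0).$$

By the differentiation theorem for finite measures, the points $v$ with this property form a Lebesgue null set. This set depends only on $\nu$, and it contains the critical values of every $\Psi_z$ with $z\in I'$.

**Step 3: $\Psi_z$ is nonsingular almost everywhere.** With $G(w)=h\sum_ir_i\sigma(w^Tx_i)$,

$$\det DS_r=\det\big(\mathrm I-a\nabla^2G-\nabla G\nabla G^T\big).$$

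For fixed $w$ this is a polynomial in $a$, equal to $1-|\nabla G(w)|^2$ at $a=0$. In case (b) this number is positive, because $r=O(\epsilon)$. In case (a) it is analytic in $w$. It is not identically zero, because a bounded function has $\inf|\nabla G|=0$.

So every step is nonsingular almost everywhere, and therefore pulls null sets back to null sets. For almost every starting point, all steps along the orbit are nonsingular. Lemma A.1 gives the claim. In particular, the image under $\Psi_z$ of a nonempty open set has nonempty interior.

**Step 4: a fold appears between two amplitudes.** Let $\ell(z,\theta)$ be the largest eigenvalue of $h\sum_iR_i(z)\nabla^2\phi_i(\theta)$. If $\ell(z,\theta)=1$, the first step of $\Psi_z$ is singular at $\theta$, so $\theta$ is a critical point of $\Psi_z$.

We construct $[z_-,z_+]\subset I'$ and a nonempty bounded open set $O$ such that

$$\ell(z_+,\cdot)>1\ \text{ on }O,\qquad \ell(z_-,\cdot)<1\ \text{ on }\Psi_{z_-}^{-1}\big(\Psi_{z_+}(O)\big).$$

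Uniformly in $w$, as $z\to0$,

$$\sum_iR_i(z)\nabla^2\phi_i(a,w)=za\begin{pmatrix}0&0\\0&\nabla^2g(w)\end{pmatrix}+O(|z|+z^2|a|).$$

The number $\varsigma=\sup_w|\nabla^2g(w)|$ is finite, and it is positive because $g$ is not affine.

In case (a), since $c_0<c_1$, we can choose $\alpha\in\mathbb R$ and $w_*$ with

$$hc_1\lambda_{\max}\big(\alpha\nabla^2g(w_*)\big)>1>hc_0|\alpha|\varsigma .$$

Put $z_-=\mu^{-2k}c_0$, $z_+=\mu^{-2k}c_1$ and $a_*=\mu^{2k}\alpha$. For large $k$ we have $\ell(z_+,\cdot)>1$ at $(a_*,w_*)$, and hence on a ball $O$ of radius at most one around it. By Step 1, every point of $\Psi_{z_-}^{-1}(\Psi_{z_+}(O))$ has $|a|\le|a_*|+2C_*+1$. At such points $\ell(z_-,\cdot)\le hc_0|\alpha|\varsigma+o(1)$, which is less than one for large $k$.

In case (b), the expansion gives a small $z_+>0$ and a bounded open set $O$ on which $\ell(z_+,\cdot)>1$. By Step 1, the sets $\Psi_z^{-1}(\Psi_{z_+}(O))$ for $z>0$ lie in one bounded set. On it $\ell(z,\cdot)\to0$ uniformly as $z\to0$. Any sufficiently small $z_->0$ works.

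**Step 5: continuation.** By Steps 2 and 3, there is $\theta_+\in O$ such that $v=\Psi_{z_+}(\theta_+)$ is a regular value of $\Psi_z$ for every $z\in[z_-,z_+]$.

By Lemmas A.1 and A.3, $\Psi_z(\theta)$ and its Jacobian are jointly continuous in $(z,\theta)$. The set

$$\{(z,\theta):z\in[z_-,z_+],\ \Psi_z(\theta)=v\}$$

is compact by Step 1. By the implicit function theorem, its projection to $[z_-,z_+]$ is a local homeomorphism, and hence a covering. There is therefore a continuous path $\theta(z)$ in this set with $\theta(z_+)=\theta_+$.

By Step 4, $\ell(z,\theta(z))$ is above one at $z_+$ and below one at $z_-$. At some intermediate $z$ it equals one. Then $v$ is a critical value of $\Psi_z$, a contradiction. ∎

### A.7 Proof of Theorem 4.1

**Lemma A.4.** *Let $Z$ be any nondegenerate real Gaussian. Then $\mathbb E|Z|^{i\omega}\ne0$ for all real $\omega$. Consequently, suppose $k$ is bounded, measurable, even, invariant under $z\mapsto|\mu|z$, and not almost everywhere constant. Then $\Pi(\tau)=\mathbb E\,k(|\mu|^{-\tau}Z)$ is continuous, $1$-periodic and not constant.*

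**Proof:** Let $\omega\neq0$ and $G(b)=\mathbb E|b+N|^{i\omega}$, with $N$ standard normal. The function

$$t^{i\omega/2}G(b/\sqrt t)=\mathbb E|b+\sqrt tN|^{i\omega}$$

solves the heat equation. This gives $G''+bG'=i\omega G$. Since $G'(0)=0$, it follows that

$$\operatorname{Im}\big(e^{b^2/2}G'(b)\overline{G(b)}\big)=\omega\int_0^be^{s^2/2}|G(s)|^2\,ds .$$

Also $G(0)=2^{i\omega/2}\Gamma(\tfrac{1+i\omega}2)/\sqrt\pi\ne0$. So the right side is nonzero for $b\ne0$, and $G$ has no real zero. Scaling gives the first claim.

The function $\Pi$ is continuous because $\log|Z|$ has a density. Up to reflection of the index, its Fourier coefficients are those of the periodic function $s\mapsto k(|\mu|^s)$, multiplied by $\mathbb E|Z|^{2\pi ij/\log|\mu|}$. Some coefficient with $j\ne0$ is therefore nonzero. ∎

The measure $\nu_z+\iota_\#\nu_z$ cannot be constant on $I$, since it would then dominate every $\nu_z$, contrary to Theorem 4.2. So there is a bounded Lipschitz $\varphi$, even in $a$, for which $k(z)=\int\varphi\,d\nu_z$ is not constant on $I$.

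This $k$ is continuous on the landing set, which is open and has full measure. By (2) it satisfies the hypotheses of Lemma A.4. By Theorem 3.2,

$$\frac1n\sum_j\varphi(\theta^j_\infty)=k(|\mu|^{-\tau_n}Z_n)+o_P(1).$$

Take expectations along subsequences on which $\tau_n$ converges modulo one, and use exchangeability. This gives $\mathbb E\varphi(\theta^1_\infty)=\Pi(\tau_n)+o(1)$.

In the same way, the covariance equals $\operatorname{Var}k(|\mu|^{-\tau_n}Z)+o(1)$. This variance is a continuous, periodic and strictly positive function of $\tau_n$. ∎

### A.8 Proof of Theorem 4.3

Fix $n$. Let $\omega$ denote all weights other than the readout, and let $\xi(\omega)=(\xi^j)_{j\le n}$. We use three known facts as $N\to\infty$.

1. The vectors $\xi^j(\omega_0)$ converge jointly in law to independent $N(0,\Sigma)$ vectors (Matthews et al., 2018).
2. $D\xi\,D\xi^T(\omega_0)\to\Gamma\otimes\mathrm I_n$ in probability (Yang, 2020).
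3. On every ball of fixed radius around $\omega_0$, the Hessian of each coordinate of $\xi$ tends to zero in operator norm, uniformly and in probability (Liu et al., 2020).

Section A.1, applied layer by layer, gives $\Gamma\succeq\Sigma\succ0$. The associated shallow network thus has linearly independent inputs and satisfies Assumption 2.1.

Put $w^j=\Gamma^{-1/2}\xi^j$. In the variables $\boldsymbol\theta=(a^j,w^j)_{j\le n}$, the loss is the loss $E$ of the associated shallow network. While $\omega_t$ stays in a fixed ball, facts 2 and 3 give

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-h(\mathrm I+\mathcal E_t)\nabla E(\boldsymbol\theta_t),\qquad \sup_t|\mathcal E_t|=o_P(1),\qquad |\omega_{t+1}-\omega_t|\le C|\nabla E(\boldsymbol\theta_t)|.$$

By fact 1, we may couple the deep and shallow initializations so that their difference tends to zero.

Consider the event that the shallow run converges to zero loss with kernel spectrum in $(0,2/h)$. On this event $\sum_t|\nabla E|$ is finite. Choose the radius of the ball larger than $C(1+\sum_t|\nabla E|)$, outside an event of arbitrarily small probability.

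The deep run follows the shallow run for any fixed number of steps. Near the shallow limit point, and for small $|\mathcal E_t|$, a step contracts the residual by a fixed factor and moves $\boldsymbol\theta$ by at most a constant times the residual. The induction of Lemma A.3 therefore keeps the deep run near that point, and $\omega_t$ inside the ball, for all later times. On this event the deep run converges to zero loss, and its endpoint tends to the shallow endpoint in probability.

Choose $N_0(n)$ so that, for $N\ge N_0(n)$, the endpoints are within $1/n$ on this event, except with probability $1/n$. The event has probability tending to one by Theorem 3.2. Theorem 4.1 now applies, with the test function $\varphi(a,\Gamma^{-1/2}\xi)$. ∎

### A.9 Proof of Theorem 5.1

The function $\Lambda$ is bounded by $2/h$. By (2) it is even and invariant under $z\mapsto|\mu|z$. By Theorem 3.2 and Lemma A.4, it suffices to show that $h$ is in the catapult regime and that $\Lambda$ is not constant on the landing set.

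**(i) The linear model.** Here $\lambda_0=2$. Put $\kappa=2h$, $F(z)=hR(z)$ and $L(z)=h\,\mathbb E|\Phi_z(\theta)|^2$. A step multiplies $a\pm w$ by $1\mp F$, and $L\pm2F=h\,\mathbb E(a\pm w)^2$. Along an orbit this gives

$$F_{t+1}=F_t(1-L_t+F_t^2),\qquad 4-L_{t+1}=(4-L_t)(1+F_t^2). \tag{9}$$

The pair $(F,L)$ is the limit of the $k$th iterate of (9) applied to $(h\mu^{-k}z,\kappa)$. By the proof of Lemma A.2, the convergence is locally uniform for complex $(z,\kappa)$. So $F$ and $L$ are analytic for real $z$ and $\kappa>2$.

Let $2<\kappa<4$. Then $L_t$ is nonnegative and nonincreasing. Hence $\prod_t(1+F_t^2)\le4/(4-\kappa)$, and $F_t\to0$. Each step multiplies $L^2-4F^2$ by $(1-F^2)^2$, so

$$L_\infty(z)=\kappa\prod_t|1-F_t^2|\le\frac{4\kappa}{4-\kappa}\,|1-F(z)^2|. \tag{10}$$

Suppose no $F_t$ lies in $\{0,\pm1\}$. This excludes only countably many $z$, and it gives $L_\infty>0$. If $L_\infty\ge2$, then $L_t-2\ge F_t^2(4-L_t)$, and it follows that $L_t-1-F_t^2>1$ for large $t$. This contradicts $F_t\to0$. So $0<L_\infty<2$, the residual decays geometrically, and $z$ lands with $h\Lambda=L_\infty$. Every $\kappa\in(2,4)$ is thus in the catapult regime.

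Let $\mathcal O$ be the set of $\kappa\in(2,4)$ for which $|F|<1$ everywhere. If $\kappa\notin\mathcal O$, then $|F(z_*)|=1$ for some $z_*$. By (10), $\Lambda$ takes arbitrarily small positive values near $z_*$, so it is not constant.

If $\kappa\in\mathcal O$, every amplitude lands. Indeed, the only remaining case is $F_{t+1}=0\ne F_t$, and then $L_t=1+F_t^2<2$. By Lemma A.3 and compactness of the set of phases, $\mathcal O$ is open. The geometric decay in that lemma persists for nearby complex $\kappa$, so $L_\infty(z)$ is analytic on $\mathcal O$.

At $\kappa=4$, the solution of (9) is $L=4$ and $F(z)=2\sin z$. By continuity, $\mathcal O$ stays away from $4$. Each component of $\mathcal O$ therefore has a right endpoint $\kappa_*<4$, which is not in $\mathcal O$.

At $\kappa_*$, choose $z_*$ with $|F(z_*)|=1$, and an amplitude $z'$ which lands. As $\kappa\uparrow\kappa_*$, (10) gives $L_\infty(z_*)\to0$, while $L_\infty(z')$ has a positive limit. The analytic function $L_\infty(z')-L_\infty(z_*)$ thus has only isolated zeros on the component. There are countably many components, which proves (i).

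This argument used only second moments, so it also applies when $a$ is a random sign.

**(ii) Tanh networks.** Let $\Gamma=(x_i^Tx_j)_{ij}$, which is positive definite for almost every choice of inputs. The preactivations $\xi=(w^Tx_i)_i$ start with law $N(0,\Gamma)$, and a step is

$$a\mapsto a-h\sum_ir_i\sigma(\xi_i),\qquad \xi\mapsto\xi-ha\,\Gamma\,(r_i\sigma'(\xi_i))_i .$$

The profile and the final kernel therefore depend on the inputs only through $\Gamma$. We continue analytically from the linear model.

*The parameter set is connected.* We have

$$K_{ij}=\mathbb E\,\sigma(\xi_i)\sigma(\xi_j)+\Gamma_{ij}\,\mathbb E\,\sigma'(\xi_i)\sigma'(\xi_j).$$

The entry $K_{ii}$ depends only on $q=\Gamma_{ii}$. With $N$ standard normal, it equals

$$\mathbb E\tanh^2(\sqrt qN)+\sqrt{q/2\pi}\int\sigma'(t)^2e^{-t^2/2q}\,dt,$$

which has positive derivative in $q$. For $i\ne j$, the entry $K_{ij}$ depends only on $\Gamma_{ii},\Gamma_{jj},\Gamma_{ij}$. Gaussian integration by parts gives

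$$\frac{\partial K_{ij}}{\partial\Gamma_{ij}}=2\,\mathbb E\,\sigma'(\xi_i)\sigma'(\xi_j)+\Gamma_{ij}\,\mathbb E\,\sigma''(\xi_i)\sigma''(\xi_j)>0.$$

The last expectation has the sign of $\Gamma_{ij}$, because $\sigma''$ is odd and has constant sign on $(0,\infty)$. So $\Gamma\mapsto K$ has an invertible triangular Jacobian.

Symmetric matrices with a repeated eigenvalue form a closed set which is a finite union of submanifolds of codimension at least two. Hence the set $\mathcal G$ of $\Gamma\succ0$ with simple $\lambda_0$ is open, connected and of full measure.

Let $\mathcal W$ consist of the pairs $(\Gamma,\kappa)\in\mathcal G\times(2,\infty)$ such that every amplitude lands whenever $2<h\lambda_0\le\kappa$. Its fibers over $\mathcal G$ are intervals starting at $2$. By the local uniformity of $\delta$ and Lemma A.3, $\mathcal W$ is open and connected.

*The final kernel is analytic on $\mathcal W$.* The readout weights stay bounded along every summable history. Also, tanh and its derivatives are holomorphic and bounded on $|\operatorname{Im}t|\le1$. The Gronwall estimate of Lemma A.1 therefore holds with constants independent of the neuron. It keeps $\xi$ in this strip under small complex perturbations of the history, of $\Gamma$ and of $h$.

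The density of $N(0,\Gamma)$ is holomorphic in $\Gamma$ as an $L^1$ function, and a simple eigenpair is locally holomorphic. Thus $T$ extends holomorphically near every bounded set of real histories. The constructions in Section A.2 and Lemma A.3 use only norm estimates, so they converge uniformly for nearby complex parameters. It follows that $K(\nu_z)$ is analytic on $\mathcal W$ for each fixed $z$. The choice of sign of $u$ is irrelevant, by (2).

*It depends on the phase somewhere.* Take $\Gamma=s^2\operatorname{diag}(1,\frac12,\dots,\frac12)$. After rescaling the learning rate and the residuals, this is the network with Gram matrix $\operatorname{diag}(1,\frac12,\dots,\frac12)$ and activation $\tanh(st)/s$. As $s\to0$, these systems converge to the linear network in the sense of Section A.2, and one $\delta$ works for all small $s$.

For that linear network the profile involves only the first input. Its final kernel is

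$$\operatorname{diag}\Big(\Lambda,\ \tfrac{2+\Lambda}4,\ \dots,\ \tfrac{2+\Lambda}4\Big),$$

with $\Lambda$ as in (i). By (i), we can choose $\kappa$ close to $2$ and two amplitudes with different values of $\Lambda$, both close to $2$. The two final kernels then have disjoint spectra. By Lemma A.3 this remains true for some small $s>0$.

Fix the two corresponding amplitudes. The resultant of the characteristic polynomials of their final kernels is analytic on $\mathcal W$ and is not identically zero. For almost every $\Gamma$, it therefore vanishes at only countably many $\kappa$. At every other $\kappa$ the two kernels have no common eigenvalue, so $\Lambda$ is not constant.

Finally, the map from linearly independent inputs to $\Gamma$ is a submersion. The exceptional inputs therefore form a null set. ∎
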